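# Mamba as an Efficient Measure-Valued Associative Memory: Instance Optimality and Exact Minimax Risk for Dependent Contents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recall–predict problem, a query selects one component of a mixture of tagged probability measures, and the response is a Lipschitz functional of that component. Two-layer Mamba models are known to attain risk $\exp\{-c(\log n)^{\alpha/(\alpha+1)}\}$. A lower bound of the same shape, with another constant in the exponent, is known for contents with independent Mercer coefficients. We sharpen this theory in two steps, using one penalized least-squares Mamba estimator that does not know the input distribution. First, for every input distribution, its risk is within a polylogarithmic factor of the minimax risk for that distribution, up to a parametric term for the tags. Second, under mild regularity of the spectrum and of the coefficient densities, its risk is $1+o(1)$ times the minimax risk, which we compute in closed form. The coefficients need not be independent, stationary or mixing. Their law enters the formula through a single Rényi entropy.

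## 1. Introduction

A very long context can be summarized by the distribution of its tokens. If the context consists of several documents, this distribution is a mixture. Answering a query then requires finding the right component and evaluating a functional of it.

Kawata & Suzuki (2026) turned this picture into a regression problem and analyzed it for softmax attention. Anonymous (2026), cited below as MVAM, showed that a selective state-space model achieves the same rate. When the Mercer eigenvalues decay like $\exp(-\Theta(j^\alpha))$, Theorems 6.1 and 6.3 of MVAM give

$$
c\,e^{-C(\log n)^{\alpha/(\alpha+1)}}\le \text{minimax risk}\le\text{risk of Mamba}\le C e^{-c(\log n)^{\alpha/(\alpha+1)}} .
$$

These bounds allow Mamba to lose a factor larger than every power of $\log n$. Moreover, the upper bound holds for any input distribution, whereas the lower bound concerns independent coefficients. A latent topic shared by the coefficients of a document already violates independence.

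We therefore ask how close Mamba comes to the best estimator for the input distribution it actually faces. Our contributions are as follows.

- For **every** input distribution, Mamba is minimax optimal up to a polylogarithmic factor and a parametric term (Theorem 6.1). This needs no assumption beyond those of MVAM. It also extends the rate of MVAM from $O((\log n)^{1/(\alpha+1)})$ fixed tags to $n^{1-\eta}$ fixed tags for query-dependent targets.
- For regular input distributions with general dependence, Mamba is minimax optimal **including the leading constant** (Theorems 6.3 and 6.4). For query-independent $L$-Lipschitz targets, both risks equal
$$
(1+o(1))\,\frac{eL^2}{2\pi d}\;n^{-2/(d+2)}\int p_d^{\,d/(d+2)} .
$$
Here $d\asymp(\log n)^{1/(\alpha+1)}$ is explicit, and $p_d$ is the joint density of the first $d$ weighted Mercer coefficients of the recalled measure.

## 2. Related Work

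**Associative Memory and State-Space Models.** The task is due to Kawata & Suzuki (2026), and the S6 layer to Gu & Dao (2024). From MVAM we take query insertion, the infinite-context limit, and recall by a query register followed by an exponential moving average. Our improvement comes from the prediction stage and the lower bounds.

**Learning Lipschitz Functionals.** Meister (2016) obtains rates for functional data that are optimal in the worst case over designs. For independent coordinates and exponential spectra, Adcock et al. (2025) determine the logarithm of the minimax risk up to constants, and pose the constant in the exponent as an open problem. They allow vector outputs and optimize the sampling law, while we treat scalar outputs sampled from the test law. Liu (2026) determines the risk up to constants for polynomial spectra and product measures, and notes that correlated non-Gaussian inputs require other tools.

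Our sharp lower bound follows Liu's plan of correcting a Gaussian trigonometric polynomial to a Lipschitz function; see also the random polynomials of Bizeul & Klartag (2025). We use local, nearly isotropic waves in place of tensor features, and show that the correction costs only a factor $1+o(1)$.

**Sharp Constants and Local Rates.** Matching a Fourier method with a Gaussian prior goes back to Pinsker (1980). The integral $\int p^{d/(d+2)}$ is familiar from quantization (Zador, 1982). The local radius in Appendix B is a multivariate version of the one used by Schmidt-Hieber & Zamolodtchikov (2024), and the shifted grid there is a simple padded decomposition (Gupta et al., 2003). The oracle inequality follows standard arguments (Barron, 1991; Schmidt-Hieber, 2020).

## 3. Recall–Predict Task with General Designs

### 3.1. Recall–Predict Task

Let $X_0\subset\mathbb R^{d_2}$ be compact. Given tags $v^{(i)}\in\mathbb S^{d_1-1}$, contents $\mu_i\in\mathcal P(X_0)$ and an index $i_\star\in[I]$, the context, query and target are

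$$
\nu=\frac1I\sum_{i=1}^I\delta_{v^{(i)}}\otimes\mu_i,\qquad q=v^{(i_\star)},\qquad F_\star(\nu,q)=\widetilde F_\star(\mu_{i_\star},q).
$$

The law $P$ of $(\nu,q)$ is called the *design*. The design, $I$ and $d_1$ may depend on $n$.

### 3.2. Statistical Estimation Problem

The sample $\mathcal D_n$ consists of $n$ independent copies of $(\nu,q,Y)$. Here $Y=F_\star(\nu,q)+\xi$, with independent noise $\xi\sim N(0,\sigma^2)$ and fixed $\sigma>0$. For the target class $\mathcal G$ of Section 5.2, put

$$
\mathcal R_n(\widehat F)=\sup_{F_\star\in\mathcal G}\mathbb E\|\widehat F-F_\star\|_{L^2(P)}^2,\qquad
\mathfrak M_n(P)=\inf_{\widehat F}\mathcal R_n(\widehat F).
$$

The infimum is over all measurable estimators, including those that know $P$.

## 4. Two-Layer Mamba Student Model

### 4.1. Input Encoding and S6 Layer

The input sequence $U_0,\dots,U_{T+1}$ consists of $(q,0)$, then $T$ independent tokens $(v,z)\sim\nu$, then $(q,0)$ again. Each token carries a one-hot marker of its type: initial query, context or final query. An S6 layer maps inputs $w_t$ to outputs $o_t$ by

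$$
h_t=e^{\Delta(w_t)A}h_{t-1}+\Big(\int_0^{\Delta(w_t)}e^{sA}ds\Big)\mathsf B(w_t)w_t,\qquad o_t=\mathsf C(w_t)^\top h_t .
$$

The maps $\mathsf B,\mathsf C$ are affine, $\Delta$ is the softplus of an affine function, and $h_{-1}$ is a parameter.

### 4.2. Two-Layer Mamba Class

The student is $\Phi_3\circ\mathsf{S6}_2\circ\Phi_2\circ\mathsf{S6}_1\circ\Phi_1$, where the $\Phi_k$ are tokenwise ReLU networks. It is read at the last token and clipped to $[-M,M]$.

The first block is the fixed query register used in Lemma C.2 of MVAM. Explicitly, $\Phi_1$ appends to each token its tag multiplied by the initial-query marker. The layer $\mathsf{S6}_1$ has $A=0$, $\Delta=1$ and initial state $(1,0)$, and it accumulates the appended vector. Its state is then $(1,q)$ at all times, and its readout returns $(q,U_t)$. As in that lemma, contraction is imposed on the remaining state.

Let $B=\lceil(\log n)^{C_0}\rceil$, where $C_0\ge1$ is a sufficiently large constant. The trainable part $(\Phi_2,\mathsf{S6}_2,\Phi_3)$ has *budget* $S$ if:

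- its widths and its number of nonzero parameters are at most $S$;
- its depths are at most $B$, and its parameters lie in $[-e^B,e^B]$;
- $A$ is diagonal and nonpositive, and $\|e^{\Delta(w)A}\|\le1-e^{-B}$ for every input $w$ the layer can receive.

Two runs that share their last $T$ context tokens end in states at distance $O((1-e^{-B})^T)$. Hence the expected output converges as $T\to\infty$ to a function $F(\nu,q)$, as in Proposition 4.2 of MVAM. Let $\mathcal H(S)$ be the class of these limits.

### 4.3. Estimator

Let $(\widehat S,\widehat F_n)$ be any measurable minimizer, up to an error $1/n$, of

$$
\frac1n\sum_{t=1}^n\big(Y_t-F(\nu_t,q_t)\big)^2+\frac{SB^3}{n},\qquad S\in[n],\ F\in\mathcal H(S). \tag{1}
$$

Its only tuning constants are $M$ and $C_0$. The budgets chosen in our proofs do not depend on the target. Each upper bound below therefore also holds for plain approximate ERM over a single class $\mathcal H(S_n)$, which is the form used in MVAM.

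## 5. RKHS Model and Target Class

### 5.1. Spectral Assumptions

Let $(\lambda_j,e_j)$ be the Mercer system of a continuous kernel on $X_0$. Put $b_j(\mu)=\int e_j\,d\mu$ and $\|\mu\|_\gamma^2=\sum_j\lambda_j^{-\gamma}b_j(\mu)^2$. Fix $\gamma_f<0<\gamma_b$ and positive constants $\alpha,R_b,\tau,K$. The following is assumed throughout.

**Assumption 5.1 (Standing conditions).**

1. $ce^{-Cj^\alpha}\le\lambda_j\le Ce^{-cj^\alpha}$ for some constants $c,C>0$.
2. For all $J\ge1$ and $\vartheta\in(0,1)$, some ReLU network approximates $(e_1,\dots,e_J)$ uniformly within $\vartheta$. Its size, depth and logarithmic weight bound are at most a fixed polynomial in $J+\log(1/\vartheta)$.
3. All contents lie in $\mathcal B=\{\mu\in\mathcal P(X_0):\|\mu\|_{\gamma_b}\le R_b\}$.
4. The tags of a context are at mutual distance at least $\tau$, and $I,d_1\le n^K$.

Items 1 and 3 are Assumptions 5.1 and 5.3 of MVAM. Item 2 follows from its analyticity assumption by its Lemma C.3. Item 4 relaxes its conditions $\langle v^{(i)},v^{(j)}\rangle\le0$ and $I\le d_1=n^{o(1)}$.

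### 5.2. Target Class

The class $\mathcal G$ consists of the targets with $|\widetilde F_\star|\le M$ and

$$
|\widetilde F_\star(\mu,q)-\widetilde F_\star(\mu',q')|\le L\big(\|\mu-\mu'\|_{\gamma_f}+\|q-q'\|_2\big),
$$

in one of three cases.

1. *Query-independent:* $\widetilde F_\star$ depends only on $\mu$. The tags may be random.
2. *Query-dependent, fixed tags:* all examples use the same $I$ tags, as in Definition 5.5 of MVAM.
3. *Query-dependent, random tags:* $q$ ranges over the sphere, and $d_1\le(\log n)^K$.

In Case 2 we divide the inputs into *groups* according to $i_\star$. In Cases 1 and 3 there is a single group. Let $\pi_i$ be the probability of group $i$, let $P_i$ be the conditional design, and put $m_i=n\pi_i$. Groups with $\pi_i=0$ are discarded.

The coordinates $x_j=\lambda_j^{-\gamma_f/2}b_j(\mu_{i_\star})$ turn $\|\cdot\|_{\gamma_f}$ into the $\ell_2$ norm. In Cases 1 and 2, a target is thus a family of $L$-Lipschitz functions $f_i(x)$, one for each group. In Case 3 we append $q$ to $x$. We extend each $f_i$ to the whole space by McShane's theorem and clipping. Conversely, in all three cases, any family of $L$-Lipschitz functions bounded by $M_0=\min(M,L\tau/2)$ defines a target.

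### 5.3. Regular Designs

The next assumption is used only for the exact constant.

**Assumption 5.2 (Regular design).** There are a fixed $\beta\in(0,1]$ and a fixed nonincreasing sequence with $ce^{-Cj^\alpha}\le a_j\le Ce^{-cj^\alpha}$ such that:

1. For every fixed $p$, $\#\{j:D^{-p}\le a_j/a_D\le D^p\}=o(D/\log D)$ as $D\to\infty$.
2. Under each $P_i$, $x_j=x_j^0+a_jZ_j$, with $x_j^0$ deterministic and $|Z_j|\le1$. For every $J$, the vector $(Z_1,\dots,Z_J)$ has a density $\rho_{i,J}$ on $\mathbb R^J$. Translating any one coordinate by $t$ changes this density by at most $KJ^K|t|^\beta$ in $L^1$.

Item 1 holds when $a_j\asymp e^{-\theta j^\alpha}$, since the count is then $O(1+D^{1-\alpha}\log D)$. Item 2 holds in each of these examples:

- independent $Z_j$ with uniformly Hölder densities on $[-1,1]$. With $a_j=a_0\lambda_j^{(\gamma_d-\gamma_f)/2}$, this is the structured model of MVAM with continuity strengthened to Hölder continuity;
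- Markov chains with Lipschitz initial and transition densities;
- arbitrary mixtures of laws that satisfy item 2 with common constants;
- $Z_j=W_j+j^{-p}U_j$, where $W$ is **any** process with $|W_j|\le1/2$, and the $U_j$ are i.i.d. uniform on $[-1/2,1/2]$ and independent of $W$.

## 6. Main Results

Constants and $o(1)$ terms depend only on the fixed quantities above. In particular, they are uniform over designs.

### 6.1. Upper Bound for Every Design

**Theorem 6.1 (Instance optimality).** *In Cases 1–3, for all large $n$ and every design $P$,*

$$
\mathcal R_n(\widehat F_n)\le(\log n)^C\Big(\mathfrak M_n(P)+\frac{d_1}{n}\Big).
$$

If the design permits a polynomial rate slower than $d_1/n$, Mamba attains it up to logarithms. In the setting of the lower bound of MVAM, the theorem shows that Mamba has the optimal constant in the exponent. It also yields the upper bound of MVAM for many more tags.

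**Corollary 6.2.** *Fix $\eta\in(0,1)$ and let $d_1\le n^{1-\eta}$. Assume also that $I\le n^{1-\eta}$ in Case 2, and that $d_1\le K(\log n)^{1/(\alpha+1)}$ in Case 3. Then $\mathcal R_n(\widehat F_n)\le C\exp\{-c(\log n)^{\alpha/(\alpha+1)}\}$ for every design.*

### 6.2. Sharp Upper Bound for Regular Designs

For $m\ge1$, define the resolution $u=u(m)$ and the effective dimension $d=d(m)$ by

$$
\prod_{j\ge1}\max(1,a_j/u)=mu^2,\qquad d=\#\{j:a_j\ge u\}. \tag{2}
$$

Equivalently, $u=\max_{D\ge0}(m^{-1}a_1\cdots a_D)^{1/(D+2)}$, and $d$ attains the maximum. With $u=u(m_i)$ and $d=d(m_i)$, put

$$
\Upsilon_i=\int\rho_{i,d}^{\,d/(d+2)},\qquad
\mathfrak r_i=\frac{e\,u^2}{2\pi d}\,\Upsilon_i,\qquad
\mathfrak R_n=\sum_i\pi_i\mathfrak r_i . \tag{3}
$$

For a single group, a change of variables turns $L^2\mathfrak R_n$ into the formula of the introduction.

**Theorem 6.3 (Sharp upper bound for two-layer Mamba).** *Consider Case 1 or 2 under Assumption 5.2. If $d_1\le n^{1-\eta}$ and $\min_im_i\ge n^\eta$ for a fixed $\eta>0$, then*

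$$
\mathcal R_n(\widehat F_n)\le(1+o(1))\,L^2\mathfrak R_n .
$$

### 6.3. Sharp Minimax Lower Bound

**Theorem 6.4 (Sharp lower bound).** *Consider Case 1 or 2 under Assumption 5.2. If $\min_im_i\to\infty$, then*

$$
\mathfrak M_n(P)\ge(1-o(1))\,L^2\mathfrak R_n .
$$

The upper bound rests on the mean square of the target's gradient, whereas the lower bound must respect a pointwise constraint. The constants agree because the gradient of a random wave in high dimension has almost constant length. To first order, the risk does not depend on $\sigma$, $M$ or $\tau$.

**Corollary 6.5 (Explicit risks).** *In the setting of Theorem 6.3, suppose that the groups are equally likely and share one content law. Put $m=n$ in Case 1 and $m=n/I$ in Case 2.*

1. *If $a_j\asymp e^{-\theta j^\alpha}$, then*
$$
-\log\mathfrak M_n(P)\sim2\,\theta^{1/(\alpha+1)}\big((1+1/\alpha)\log m\big)^{\alpha/(\alpha+1)} .
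$$
2. *Let a latent topic $k$ be drawn from a fixed finite distribution $(w_k)$. Given $k$, let the $Z_j$ be i.i.d. with a Hölder density of differential entropy $h_k$. Then $\Upsilon_i\to\sum_kw_ke^{2h_k}$. If also $a_j=a_0e^{-\theta j}$, then*
$$
\mathcal R_n(\widehat F_n)\sim\mathfrak M_n(P)\sim\frac{L^2a_0^2e^{1+3\theta}}{2\pi}\Big(\sum_kw_ke^{2h_k}\Big)\sqrt{\frac{\theta}{2\log m}}\;e^{-\sqrt{8\theta\log m}} .
$$

Theorem 6.4 also shows that the tag range in Case 2 of Corollary 6.2 is essentially maximal. With equally likely queries, $I=n^{1-o(1)}$ and $n/I\to\infty$, it gives $\mathfrak M_n(P)\ge\exp\{-o((\log n)^{\alpha/(\alpha+1)})\}$.

## 7. Conclusion

MVAM and Kawata & Suzuki (2026) identify the order of the logarithm of the risk for independent coefficients. We have shown that a single Mamba estimator is nearly optimal for each design separately. For regular designs it is asymptotically efficient, and dependence affects the risk only through the integral in (3).

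The exact constant requires Assumption 5.2, which MVAM does not make, and we have not derived it in Case 3. Theorem 6.1 covers those situations with a polylogarithmic loss. Like the earlier results, ours concern infinite contexts and global minimization of the training objective. Guarantees for gradient training and exact constants for Hölder targets are not addressed here.

## A. Estimation and Realization by Mamba

Throughout the appendices $n$ is large. "Polylog" means at most $(\log n)^C$, with $C$ independent of $C_0$. The *size* of a ReLU network is its number of nonzero parameters. A network is *tame* if its depth and the logarithm of its largest weight are polylog.

Minima, absolute values and clipping are exact ReLU operations. So is gating: for $\chi\in\{0,1\}$ and $|x|\le\Xi$,

$$
\chi x=(x+\Xi\chi-\Xi)_+-(-x+\Xi\chi-\Xi)_+ .
$$

### A.1. Covering entropy

**Lemma A.1.** *For $S\le n$, the class $\mathcal H(S)$ contains a $1/n$-net in the supremum norm of cardinality at most $\exp(C_1SB^2)$.*

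*Proof.* Write $\Xi$ for any quantity of the form $e^{CB^2}$. Consider two models with the same architecture and support whose parameters differ by at most $\vartheta$.

Each weight matrix has $\ell_\infty$ operator norm at most $Se^B\le e^{2B}$. By induction over layers, the values of $\Phi_2,\Delta,\mathsf B,\mathsf C$ are bounded by $\Xi$ and differ between the two models by at most $\Xi\vartheta$. The same holds for $e^{\Delta A}$ and $\int_0^\Delta e^{sA}ds$, because $A$ is diagonal and nonpositive.

By contraction, the states are bounded by $\Xi e^B$, and their distance satisfies $\delta_t\le(1-e^{-B})\delta_{t-1}+\Xi\vartheta$. The outputs thus differ by at most $\Xi\vartheta$ on every sequence, and so do the limits.

There are at most $e^{CB^2}$ architectures, each with at most $e^{CSB}$ supports. Divide each parameter cube into cells of side $1/(n\Xi)$, and keep one admissible model from every cell that contains one. ∎

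### A.2. Oracle inequality

**Lemma A.2.** *Write $R(F)=\|F-F_\star\|_{L^2(P)}^2$. For every $S\le n$ and $F\in\mathcal H(S)$,*

$$
\mathbb ER(\widehat F_n)\le(1+C/B)\big(R(F)+2SB^3/n\big).
$$

*Proof.* For $|F'|\le M$, let $\ell_{F'}=(F'-F_\star)^2-2\xi(F'-F_\star)$ be the excess loss and $\bar\ell_{F'}$ its sample mean. Integrate out $\xi$ and use $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For $0<s\le1/(2\sigma^2)$ this gives

$$
\mathbb Ee^{-s\ell_{F'}}=\mathbb Ee^{-(s-2\sigma^2s^2)(F'-F_\star)^2}\le e^{-s(1-C_2s)R(F')},\qquad C_2=2\sigma^2+2M^2 .
$$

Take $s=(C_1+1)/B$. Let $V$ be the maximum of $(1-C_2s)R(F')-\bar\ell_{F'}-S'B^3/n$ over $S'\le n$ and over $F'$ in the net of $\mathcal H(S')$. Then $\mathbb Ee^{snV}\le\sum_{S'\ge1}e^{-S'B^2}\le1$, so $\mathbb EV\le0$.

Moving $\widehat F_n$ to its net point changes $R$ and $\bar\ell$ by $O(1/n)$ in expectation. By (1),

$$
(1-C_2s)\,\mathbb ER(\widehat F_n)\le\mathbb E\big[\bar\ell_{\widehat F_n}+\widehat SB^3/n\big]+C/n\le R(F)+SB^3/n+C/n .\qquad∎
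$$

### A.3. Realizing a readout

Let $x^{[J]}=(x_1,\dots,x_J)$, with $q$ appended in Case 3.

**Lemma A.3.** *Let $J$ be polylog. Let $\phi_i$ be tame networks, one for each group and possibly zero, of total size $s\le n$. If $C_0$ is large enough, some $F\in\mathcal H((s+d_1)B)$ satisfies $|F(\nu,q)-\operatorname{clip}_M\phi_i(x^{[J]})|\le1/n$ on every input of every group $i$.*

*Proof.* We first merge the $\phi_i$ into one readout. This is needed only in Case 2. By a union bound, a standard Gaussian vector $w$ satisfies, with positive probability, both $\|w\|\le2\sqrt{d_1}$ and $|\langle w,v^{(i)}-v^{(k)}\rangle|\ge\tau/I^2$ for all $i\ne k$. For such $w$, the function $(1-I^2|\langle w,q-v^{(i)}\rangle|/\tau)_+$ is the indicator of group $i$. It costs $O(1)$ parameters once $\langle w,q\rangle$ has been computed. Gate each nonzero $\operatorname{clip}_M\phi_i$ by its indicator and sum.

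In all cases we obtain a tame network $\Phi_3$ of $(b_1,\dots,b_J,q)$, of size $(s+d_1)\cdot$polylog. Its Lipschitz constant for the $\ell_1$ norm is at most some $\Xi_1=\exp(\text{polylog})$.

Let $\tilde e_j$, $j\le J$, be the networks of Assumption 5.1 with accuracy $1/(2nJ\Xi_1)$. They are bounded on $X_0\cup\{0\}$ by some $\Xi_2=\exp(\text{polylog})$. By tag separation, $\chi=(1-\|q-v\|_1/\tau)_+$ is the indicator of $v=q$. Let $\Phi_2$ output

$$
w_t=(I\chi\tilde e_1(z),\dots,I\chi\tilde e_J(z),q).
$$

In $\mathsf{S6}_2$ take $A=-\mathrm{Id}$, $\mathsf B=\mathsf C=\mathrm{Id}$ and $\Delta=-\log(1-\zeta)$. Then $h_t=(1-\zeta)h_{t-1}+\zeta w_t$.

As $T\to\infty$, the last block of the final state converges to $q$. For $j\le J$, coordinate $j$ has limiting mean $\int\tilde e_j\,d\mu_{i_\star}$ and standard deviation at most $I\Xi_2\sqrt\zeta$. With $\zeta=(2nJI\Xi_1\Xi_2)^{-2}$, the limiting expected output has error at most $1/n$. Since $\log(1/\zeta)$ is polylog, the budget constraints hold. ∎

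## B. Proof of Theorem 6.1 and Corollary 6.2

Choose $J=O((\log n)^{1/\alpha})$ so that $\sum_{j>J}x_j^2\le n^{-2}$ on $\mathcal B$. Setting these coordinates to zero changes a target by at most $L/n$. In this appendix $x$ stands for $x^{[J]}\in\mathbb R^{J'}$, where $J'$ is polylog, and $U(x,r)$ is the closed ball in the supremum norm.

Let $r_i(x)$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ such that

$$
m_i\,r^2P_i(U(x,r))\ge1,
$$

and put $r_i(x)=2$ if there is none. The condition is monotone in $r$, and $r_i\ge n^{-1/2}$. Define

$$
\mathfrak L=\sum_i\pi_i\int r_i^2\,dP_i\ \ge\ 1/n .
$$

**Lemma B.1.** $\mathcal R_n(\widehat F_n)\le(\log n)^C(\mathfrak L+d_1/n)$.

*Proof.* We first show that $r_i(x)=r\le1$ implies

$$
m_i\int_{U(x,2r)}r_i^2\,dP_i\ge1. \tag{4}
$$

If $U(x,r_i(x))$ contains a point with a smaller value of $r_i$, move to that point and repeat. The radius at least halves at each step. The process therefore stops at a ball $U(x',r')\subset U(x,2r)$ with $r'=r_i(x')$ on which $r_i\ge r'$. The definition of $r'$ gives (4).

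For each dyadic $r\le1$, choose a maximal subset of $\{r_i=r\}$ with mutual distances greater than $4r$. By (4), it has at most $m_i\int r_i^2dP_i$ points. Let $\mathcal N_i$ be the union of these sets over $r$. Then $\sum_i|\mathcal N_i|\le Cn\mathfrak L\log n$. Put

$$
\phi_i(x)=\min_{x'\in\mathcal N_i}\{f_i(x')+L\|x-x'\|_1\},
$$

with $\phi_i=0$ if $\mathcal N_i$ is empty. These networks are tame and have total size $s\le n\mathfrak L\cdot$polylog.

Where $r_i\le1$, we have $0\le\phi_i-f_i\le8LJ'r_i$. Where $r_i=2$, the error after clipping is at most $2M$. The mean squared error is thus at most $CJ'^2\mathfrak L$. If $(s+d_1)B\le n$, Lemmas A.2 and A.3 finish the proof. Otherwise the claim follows from $\mathcal R_n\le4M^2$. ∎

**Lemma B.2.** $\mathfrak L\le CJ'^2(\log n)\,\mathfrak M_n(P)$.

*Proof.* Fix a dyadic $r\le1$ and a grid of cubes of side $r$. Call a pair $(i,Q)$ *light* if $0<m_ir^2P_i(Q)<1$. Almost every $x$ with $r_i(x)>r$ lies in a light cube, since its cube is contained in $U(x,r)$.

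Let $\varphi_Q(x)=c_1\operatorname{dist}(x,Q^c)$ with $c_1=\min(L,M_0)$. For every choice of signs, the sums $f_i=\sum_Q\pm\varphi_Q$ over light pairs form a target. Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most

$$
m_iP_i(Q)\,c_1^2r^2/(2\sigma^2)\le c_1^2/(2\sigma^2).
$$

Two laws at divergence $\mathrm{KL}$ have overlap at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Average over uniform signs and apply this bound to each pair, as in Assouad's lemma. We obtain

$$
\mathfrak M_n(P)\ge c\sum_{(i,Q)\text{ light}}\pi_i\int\varphi_Q^2\,dP_i .
$$

Now shift the grid uniformly at random. Each point is at distance at least $r/(4J')$ from all faces with probability at least $1/2$. Hence

$$
\mathfrak M_n(P)\ge c\,(r/J')^2\sum_i\pi_iP_i(r_i=2r).
$$

Sum over the $O(\log n)$ possible values of $2r$. ∎

The two lemmas prove Theorem 6.1.

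*Proof of Corollary 6.2.* Fix a dyadic $r\le1/2$. Since $|x_j|\le Ce^{-cj^\alpha}$, the inputs are covered by $\mathcal N(r)$ pairs consisting of a group and a cube of side $r$. Here $\mathcal N(r)$ is at most $\exp\{C(\log(1/r))^{1+1/\alpha}\}$, multiplied by $1$, $I$ or $(3/r)^{d_1}$ in the three cases.

A pair containing a point with $r_i>r$ has probability less than $1/(nr^2)$. Therefore

$$
\mathfrak L\le r^2+4\mathcal N(r)/(nr^2).
$$

Take $\log(1/r)=c(\log n)^{\alpha/(\alpha+1)}+O(1)$, with $c$ so small that $\mathcal N(r)\le n^{1-\eta/2}$. Lemma B.1 gives the result. ∎

## C. Local Structure of a Regular Design

Fix a group and drop its index. All limits are as $m\to\infty$, uniformly over groups. The bounds on $a_j$ and (2) give

$$
d\asymp(\log(1/u))^{1/\alpha}\asymp(\log m)^{1/(\alpha+1)} .
$$

Put $\ell_j=a_j/u$ and $y_j=(x_j-x_j^0)/u=\ell_jZ_j$. Let $N=mu^2=\prod_{j\le d}\ell_j$.

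### C.1. Histogram approximation

Divide $[-1,1]$ into $k$ equal intervals. Let $\bar\rho_J$ be the average of $\rho_J$ over the resulting $k^J$ cubes. Averaging in one coordinate is an $L^1$ contraction, and it moves $\rho_J$ by at most $\frac k2\int_{-2/k}^{2/k}KJ^K|t|^\beta dt$. Telescoping over coordinates gives

$$
\|\rho_J-\bar\rho_J\|_1\le2KJ^{K+1}(2/k)^\beta. \tag{5}
$$

We will also use

$$
\mathbb P\big(\rho_d(Z)>2\bar\rho_d(Z)\big)\le2\|\rho_d-\bar\rho_d\|_1,\qquad\bar\rho_J\le(k/2)^J. \tag{6}
$$

Let $W=\rho_d(Z)^{-1/(d+2)}$, so that $\Upsilon=\mathbb EW^2$. For some $k$ polynomial in $d$, the right side of (5) at $J=d$ is at most $1/4$. By (6), $W\ge1/k$ with probability at least $1/2$. By Jensen's inequality, $\Upsilon\le(2^d)^{2/(d+2)}$. Thus, for a constant $p_0>0$,

$$
d^{-p_0}\le\Upsilon\le4. \tag{7}
$$

Set $p=p_0+4$. From now on, fix $k$ polynomial in $d$ such that

$$
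\|\rho_J-\bar\rho_J\|_1\le d^{-p}\quad\text{for all }J\le2d. \tag{8}
$$

Define

$$
D=\#\{j:\ell_j\ge kd^2\},\qquad J=\#\{j:\ell_j\ge d^{-p}\}.
$$

Then $D\le d\le J$. Item 1 of Assumption 5.2, applied at the indices $d$ and $d+1$, gives

$$
J-D=o(d/\log d). \tag{9}
$$

In particular, a product of at most $J-D$ factors, each between $d^{-C}$ and $d^C$, is $e^{o(d)}$. Grouping the remaining $\ell_j$ dyadically gives

$$
\sum_{j>J}\ell_j^2\le Cd^{-2p}\sum_{l\ge0}4^{-l}\big(\log(1/u)+p\log d+l+1\big)^{1/\alpha}\le Cd^{1-2p}. \tag{10}
$$

### C.2. Cells and local spacings

A *cell* $Q$ is one of the $k^D$ histogram cubes in the first $D$ coordinates. In the variables $y$, it is a box with sides $w_j=2\ell_j/k\ge2d^2$ and volume $|Q|=\prod_{j\le D} w_j$. Define its spacing and critical frequency by

$$
s_Q=\Big(\frac{|Q|}{NP(Q)}\Big)^{1/D},\qquad\omega_Q=\frac{\sqrt{2\pi D/e}}{s_Q}.
$$

Call $Q$ *regular* if $s_Q\le3$. In that case $\omega_Q\ge c\sqrt d$. Sums over $Q$ below run over regular cells.

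**Lemma C.1.** *The irregular cells have total probability at most $(2/3)^D$. Every cell has $s_Q\ge1/k$, and*

$$
u^2\sum_QP(Q)\,\omega_Q^{-2}\sim\mathfrak r .
$$

*Proof.* An irregular cell has $P(Q)\le3^{-D}|Q|/N$, and $k^D|Q|\le2^DN$. This proves the first claim. On any cell, (9) gives

$$
s_Q^{-D}=\bar\rho_D\prod_{D<j\le d}\ell_j=\bar\rho_D\,e^{o(d)} .
$$

Together with (6), this proves the second.

For the third claim, it suffices to show $\sum_QP(Q)s_Q^2\sim\mathbb EW^2$. Outside an event of probability $O(d^{-p})$, the cell $Q$ containing $Z$ is regular and

$$
d^{-p}\,2^{-(d-D)}\bar\rho_D(Z)\le\rho_d(Z)\le2\bar\rho_d(Z)\le2(k/2)^{d-D}\bar\rho_D(Z).
$$

The first inequality fails with probability at most $d^{-p}$, because $2^{-(d-D)}\bar\rho_D$ is a probability density on $[-1,1]^d$. The second uses (6) and (8). The third holds because $\bar\rho_D$ is a marginal of $\bar\rho_d$.

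Off the exceptional event we thus have $W^{d+2}=s_Q^De^{o(d)}$. Since $|\log s_Q|=O(\log d)$, (9) yields $W=(1+o(1))s_Q$.

Finally, $\mathbb P(W>t)\le2^dt^{-d-2}$, so $\mathbb E[W^2;W>3]\le3(2/3)^d$. The exceptional event therefore contributes $O(d^{-p})$ to both sides. This is $o(\Upsilon)$ by (7). ∎

### C.3. Counting frequencies

**Lemma C.2.** *Let $Q$ be regular, let $t\in[1/2,2]$, and put $\omega=t\omega_Q$. Let $\mathcal K$ and $\mathcal K^+$ be the sets of points of norm at most $\omega$ in $\prod_{j\le D}(2\pi/w_j)\mathbb Z$ and $\prod_{j\le D}(\pi/w_j)\mathbb N_0$, respectively. Then*

$$
|\mathcal K|\asymp D^{-1/2}t^DNP(Q),\qquad|\mathcal K^+|\le C|\mathcal K| .
$$

*If $\kappa$ is uniform on $\mathcal K$, then $\mathbb E\langle\kappa,v\rangle^4\le C\omega^4/D^2$ for every unit vector $v$.*

*Proof.* A fundamental box of either lattice has diameter at most $\pi d^{-3/2}\le\omega/D$. The union of the boxes centered at the points of $\mathcal K$ therefore lies between the balls of radii $\omega(1\pm1/D)$. The volumes of these balls have bounded ratio. Hence $|\mathcal K|\asymp|Q|V_D(\omega/2\pi)^D$, where $V_D\asymp D^{-1/2}(2\pi e/D)^{D/2}$ is the volume of the unit ball. Substituting $\omega=t\omega_Q$ gives the first claim.

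For $\mathcal K^+$, use the boxes whose lower corners are its points. They are $2^D$ times smaller and lie in one orthant of the larger ball.

Let $U$ be independent of $\kappa$ and uniform on the centered box. The density of $\kappa+U$ is at most a constant times the uniform density on the larger ball. By Jensen's inequality and the fourth moment of a ball,

$$
\mathbb E\langle\kappa,v\rangle^4\le\mathbb E\langle\kappa+U,v\rangle^4\le\frac{C\omega^4}{(D+2)(D+4)} .\qquad∎
$$

## D. Proof of Theorem 6.3

We use the following known fact. For $R\ge2$, multiplication on $[-R,R]^2$ and the cosine on $[-R,R]$ can be approximated within $1/R$ by ReLU networks with bounded weights and with size and depth $O(\log^2R)$ (Yarotsky, 2017; Elbrächter et al., 2021, Section III).

Since $n^\eta\le m\le n$, we have $d\asymp(\log n)^{1/(\alpha+1)}$. Every polylog factor is therefore $e^{o(d)}$.

**Lemma D.1 (Sharp approximation).** *Fix $\delta\in(0,1/2)$. For every target and group there is a tame network $\phi_i$ of size at most $m_i\mathfrak r_ie^{-\delta d/4}$ such that*

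$$
\|\phi_i(x^{[J]})-f_i\|^2_{L^2(P_i)}\le(1+o(1))(1-\delta)^{-2}L^2\mathfrak r_i .
$$

*Proof.* The function $f=f_i/(Lu)$ is 1-Lipschitz in $y$. By (3) and (7), the squared error allowed for $f$ is at least $cd^{-1-p_0}=cd^{3-p}$. Squared errors of order $d^{2-p}$ are therefore negligible. By (10), we may set $y_j=0$ for $j>J$.

*Step 1: a coarse approximation.* For $j\le d$, divide $[-\ell_j,\ell_j]$ into $\lceil\ell_j/6\rceil$ equal intervals. This number is at most $\ell_j$, and at most $\ell_j/3$ when $j\le D$. The resulting grid thus has at most $3^{-D}N$ centers $y'$. Put

$$
f^0(y)=\min_{y'}\{f(y',0)+\|y_{1:d}-y'\|_1\}.
$$

Then $|f^0-f|\le12d+\sqrt{J-d}\le13d$ on $\prod_{j\le J}[-\ell_j,\ell_j]$.

*Step 2: local cosine expansions.* For $D<j\le J$, divide each histogram interval into $\lceil2d^{p+2}\rceil$ equal parts. These have length at most $d^{-p}$ in $y_j$. By (9), they form $e^{o(d)}$ boxes $Q'$. Under $\bar\rho_J$, the conditional law on each $Q\times Q'$ is uniform.

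Let $Q$ be regular and let $y'$ be the center of $Q'$. Expand $f(\cdot,y')$ in the cosine basis of $Q$, normalized for the uniform law. Its frequencies form $\prod_j(\pi/w_j)\mathbb N_0$. By Parseval's identity, $\sum_\kappa\|\kappa\|^2\hat f_\kappa^2$ is the mean squared gradient, which is at most 1.

Let $g_{Q,Q'}$ be the part of the expansion with $\|\kappa\|\le(1-\delta)\omega_Q$. Its mean squared error is at most $(1-\delta)^{-2}\omega_Q^{-2}$. Freezing the coordinates in $Q'$ at $y'$ changes $f$ by at most $d^{1/2-p}$. Define

$$
g=\sum_{Q,Q'}\mathbf 1_{Q\times Q'}\,g_{Q,Q'} .
$$

By Lemma C.2, $g$ has at most $(1-\delta)^DNe^{o(d)}\le Ne^{-\delta d/2}$ terms.

*Step 3: the network.* Replace each indicator by a minimum of univariate trapezoids. Choose these to vanish outside the box and to equal 1 except within relative distance $d^{-p-1}$ of a face. This changes $g$ only on a set of $\bar\rho_J$-probability $O(d^{-p})$.

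Each term is now a coefficient times a trapezoid function times $D$ cosines. The coefficients are at most $2^{D/2}M/(Lu)\le n$. The arguments of the cosines are at most $n$, since $\omega_Q\le Ck\sqrt d$ and $\ell_1=n^{o(1)}$. Each term can thus be approximated within $n^{-2}$ by a tame network of polylog size. Let $\tilde g$ be the sum of these networks, and put

$$
\phi=f^0+\operatorname{clip}_{13d}(\tilde g-f^0).
$$

By Step 1, $|\phi-f|\le\min(|\tilde g-f|,26d)$. The irregular cells, the boundary layers, and the passage from $\bar\rho_J$ to $\rho_J$ by (8) each add $O(d^{2-p})$ to the mean squared error. Hence

$$
\|\phi-f\|^2_{L^2(P_i)}\le(1+o(1))(1-\delta)^{-2}\sum_QP(Q)\,\omega_Q^{-2}.
$$

Take $\phi_i=Lu\phi$ and apply Lemma C.1. The size is at most $Ne^{-\delta d/3}$, and $m\mathfrak r\ge cNd^{-1-p_0}$ by (7). This gives the stated size bound. ∎

*Proof of Theorem 6.3.* The networks of Lemma D.1 have total size

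$$
s\le n\mathfrak R_n\exp\{-c\delta(\log n)^{1/(\alpha+1)}\}.
$$

Also $\mathfrak R_n=n^{-o(1)}$ and $d_1\le n^{1-\eta}$. Therefore $S=(s+d_1)B$ satisfies $S\le n$ and $SB^3/n=o(\mathfrak R_n)$. Apply Lemma A.3 with the largest $J$ among the groups, and then Lemma A.2. We get

$$
\mathcal R_n(\widehat F_n)\le(1+o(1))(1-\delta)^{-2}L^2\mathfrak R_n .
$$

The estimator does not depend on $\delta$, so we may let $\delta\downarrow0$. ∎

## E. Proof of Theorem 6.4

Fix $t\in(1,2)$ and a clipping level $\Lambda\ge1$. Put $\vartheta_\Lambda^2=\mathbb E(|G_0|-\Lambda)_+^2$ for $G_0\sim N(0,1)$.

For a regular cell $Q$, let $\omega=t\omega_Q$ and take $\mathcal K$ from Lemma C.2. Define

$$
G_Q(y)=|\mathcal K|^{-1/2}\sum_{\kappa\in\mathcal K}g_\kappa\big(\cos\langle\kappa,y\rangle+\sin\langle\kappa,y\rangle\big),\qquad y\in\mathbb R^D,
$$

where $g_Q=(g_\kappa)$ is a standard Gaussian vector. The functions in parentheses are orthonormal for the uniform law on $Q$, whose $L^2$ norm we denote by $\|\cdot\|_Q$. Since $\mathcal K=-\mathcal K$, the field is stationary, with covariance $\mathbb E_\kappa\cos\langle\kappa,y-y'\rangle$.

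### E.1. Random waves are almost Lipschitz

**Lemma E.1.** *There is a function $\bar G_Q$, depending measurably on $g_Q$, that is $t\omega$-Lipschitz on $\mathbb R^D$, is bounded by $\Lambda$, vanishes outside the interior of $Q$, and satisfies*

$$
\mathbb E\|\bar G_Q-G_Q\|_Q^2\le\vartheta_\Lambda^2+o(1).
$$

*Proof.* Write $G=G_Q$, put $r=2\Lambda/\omega$, and fix $y$. The Gaussian vector $\nabla G(y)$ has covariance $\mathbb E\kappa\kappa^\top$. Its trace is at most $\omega^2$, and its operator norm is at most $C\omega^2/D$ by Lemma C.2. Thus $\|\nabla G(y)\|^2$ has mean at most $\omega^2$ and variance at most $C\omega^4/D$.

For unit vectors $v,v'$, the same lemma and Cauchy–Schwarz give

$$
\operatorname{Var}(\partial_v\partial_{v'}G)=\mathbb E\langle\kappa,v\rangle^2\langle\kappa,v'\rangle^2\le C\omega^4/D^2 .
$$

Consider $X_{h,v}=\partial_vG(y+h)-\partial_vG(y)$ for $\|h\|\le r$ and $\|v\|\le1$. Integrating the last bound along segments yields

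$$
\mathbb E(X_{h,v}-X_{h',v'})^2\le\frac{C\omega^4}{D^2}\big(\|h-h'\|^2+r^2\|v-v'\|^2\big).
$$

The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Compare $X$ with $C\omega^2D^{-1}(\langle\gamma,h\rangle+r\langle\gamma',v\rangle)$, where $\gamma,\gamma'$ are independent standard Gaussian vectors. This gives

$$
\mathbb E\sup_{\|h\|\le r}\|\nabla G(y+h)-\nabla G(y)\|\le\frac{C\omega^2r}{\sqrt D}=\frac{2C\Lambda\omega}{\sqrt D}.
$$

Call $y$ *good* if the closed Euclidean ball of radius $r$ around $y$ lies in $Q$ and $\|\nabla G\|\le t\omega$ on that ball. For uniform $y\in Q$, the first condition fails with probability at most $\sum_j2r/w_j=o(1)$. The second fails with probability $o(1)$, by the inequalities of Chebyshev and Markov.

Consider the function equal to $\operatorname{clip}_\Lambda G$ at good points and to 0 outside the interior of $Q$. It is $t\omega$-Lipschitz on its domain. Indeed, values at distance at least $r$ differ by at most $2\Lambda=\omega r$. If two points of the domain are closer than $r$ and one is good, then both are good, and the gradient bound holds on the segment between them.

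Let $\bar G_Q$ be the McShane extension of this function, clipped at $\Lambda$. The extension formula is measurable in $g_Q$, since the set of good pairs $(g_Q,y)$ is closed. Good points contribute at most $\vartheta_\Lambda^2$ to the error. The others contribute at most $\mathbb E[(\Lambda+|G(y)|)^2;\,y\text{ not good}]$, which is $o(1)$ by Cauchy–Schwarz. ∎

### E.2. Information bound

Draw the vectors $g_Q$ independently for all groups and all regular cells. In each group put

$$
f_i=\sum_Q\epsilon_Q\bar G_Q(y_{1:D}),\qquad\epsilon_Q=\frac{Lu}{t^2\omega_Q}\le Cu .
$$

Each summand is $Lu$-Lipschitz in $y$ and vanishes outside the interior of its cell. Hence $f_i$ is $L$-Lipschitz in $x$. Also $|f_i|\le C\Lambda u\le M_0$ for large $m$. We have thus defined a prior on $\mathcal G$.

Fix a group and a cell. By independence, the mutual information $\mathrm I(g_Q;\mathcal D_n)$ is at most the conditional information given all the other Gaussian vectors. The latter is at most the expected divergence from the law of the sample with this summand removed. Therefore

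$$
\mathrm I(g_Q;\mathcal D_n)\le\frac{mP(Q)\Lambda^2\epsilon_Q^2}{2\sigma^2}\le C\Lambda^2NP(Q)\le C\Lambda^2\sqrt D\,t^{-D}|\mathcal K|=o(|\mathcal K|),
$$

where the third inequality is Lemma C.2.

The Gaussian rate–distortion bound (Cover & Thomas, 2006, Chapter 10) states that every estimator $\hat g$ satisfies

$$
\mathbb E\|\hat g-g_Q\|^2\ge|\mathcal K|\exp\{-2\,\mathrm I(g_Q;\mathcal D_n)/|\mathcal K|\}.
$$

By orthonormality, every estimator $\widehat G$ then has $\mathbb E\|\widehat G-G_Q\|_Q^2\ge1-o(1)$. Lemma E.1 and the triangle inequality give

$$
\mathbb E\|\widehat G-\bar G_Q\|_Q^2\ge(1-\vartheta_\Lambda)^2-o(1), \tag{11}
$$

uniformly over groups and cells.

Now take any estimator $\widehat F$. Replace it by its conditional mean over the test input, given the group and $y_{1:D}$. Then clip it at $\Lambda\epsilon_Q$ on each regular cell. Neither operation increases the loss for targets drawn from the prior.

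By (8), replacing the test density $\rho_D$ by $\bar\rho_D$ on the regular cells changes the loss in group $i$ by $O(\Lambda^2u^2d^{-p})=o(\mathfrak r_i)$. By (11) and Lemma C.1, the Bayes risk in that group is at least

$$
\big((1-\vartheta_\Lambda)^2-o(1)\big)\sum_QP(Q)\epsilon_Q^2-o(\mathfrak r_i)=\big(t^{-4}(1-\vartheta_\Lambda)^2-o(1)\big)L^2\mathfrak r_i .
$$

Average with the weights $\pi_i$. Finally, let $t\downarrow1$ and $\Lambda\to\infty$. ∎

## F. Proof of Corollary 6.5

Theorems 6.3 and 6.4 give $\mathcal R_n(\widehat F_n)\sim\mathfrak M_n(P)\sim L^2\mathfrak r_1$.

For part 1, (3) and (7) give $-\log\mathfrak r_1\sim2\log(1/u)$. Taking logarithms in (2) and comparing the sum with an integral gives

$$
\log m\sim\frac{\alpha}{\alpha+1}\,\theta^{-1/\alpha}(\log(1/u))^{1+1/\alpha}.
$$

Solving for $\log(1/u)$ proves the claim.

For part 2, let $\rho_d^k$ be the product density under topic $k$. Given that topic, Markov's inequality shows that $w_k\rho_d^k(Z)\le\rho_d(Z)\le d\,\rho_d^k(Z)$ with probability at least $1-1/d$. By the law of large numbers, $W\to e^{h_k}$ in conditional probability. The tail bound in the proof of Lemma C.1 gives uniform integrability of $W^2$, so $\Upsilon\to\sum_kw_ke^{2h_k}$.

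If $a_j=a_0e^{-\theta j}$, substitute $l=D+2$ in the maximum that defines $u$. This gives

$$
\log u=\log a_0+\frac{3\theta}2-\min_{l\ge2}\Big(\frac{\theta l}2+\frac{\log m+2\log a_0+\theta}{l}\Big)=\log a_0+\frac{3\theta}2-\sqrt{2\theta\log m}+o(1),
$$

and $d\sim\sqrt{2\log m/\theta}$. Inserting both into (3) completes the proof. ∎
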